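# The Price of Sparsity in Optimal Transport with Deformed $q$-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularizing optimal transport with the deformed $q$-entropy gives sparse plans when $q<1$, and Bao and Sakaue suggested that this sparsity is paid for by slower convergence. We determine the price, up to logarithmic factors, for a class of iterative methods that contains the Sinkhorn algorithm, accelerated gradient descent, and BFGS. Suppose that no entry of the optimal $N\times N$ plan carries more than a fraction $1/k$ of its row or column. We give a method that reaches marginal error $\varepsilon$ in $\widetilde O(N/k)$ iterations, for every cost matrix, every $q\in[0,1]$, and every regularization strength $\lambda$. On suitable instances, every method in the class needs $\Omega(N/k)$ iterations. For uniform marginals, costs in $[0,1]$, and fixed $q<1$, the optimal worst-case number of iterations is, up to logarithmic factors,
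$$\min\Big\{N,\ \varepsilon^{-1},\ (\Lambda/\varepsilon)^{\frac1{3-q}},\ \Lambda^{\frac1{1-q}}\Big\},\qquad \Lambda=N^{2(1-q)}/\lambda .$$
In particular, the error after $K$ iterations can be made $\widetilde O(\Lambda K^{-(3-q)})$, which decays faster than the $K^{-2}$ rate of Nesterov acceleration.

**Keywords:** optimal transport; sparsity; deformed entropy; iteration complexity; first-order method

## 1. Introduction

Optimal transport (OT) is usually computed after adding a convex regularizer. The Shannon entropy leads to the Sinkhorn algorithm [1], whose iterations consist of entrywise operations and row and column sums, but it makes every entry of the plan positive. The squared 2-norm gives sparse plans [2]. Bao and Sakaue [3] joined the two through the deformed $q$-entropy, $q\in[0,1]$, and called the resulting problem $q$-DOT. Their thesis was that $q$ governs a trade-off between the sparsity of the plan and the speed at which it can be computed.

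The sparsity side is now well understood for geometric costs; see [4] and its references. Much less is known about speed. The evidence in [3] consists of experiments and an upper bound for BFGS on a dual objective with an added $\ell_2$ penalty. An upper bound cannot show that sparse problems are slower, and the penalty changes the solution.

For $q=1$, the Sinkhorn algorithm reaches marginal error $\varepsilon$ in $\widetilde O(1/(\lambda\varepsilon))$ iterations [5]. It converges linearly with a constant exponential in $1/\lambda$ [6], or under density conditions on the kernel [7]. For $q=0$, acceleration gives the rate $K^{-2}$ for the objective [2], and gradient descent converges linearly under geometric assumptions [8]. For BFGS on smooth convex functions, a gradient bound $O(K^{-1/2})$ is proved in [9]. Area convexity [10] approximates the unregularized cost in $\widetilde O(1/\varepsilon)$ iterations [11], and it solves certain entropy-regularized games to high accuracy [12]. These results do not say how many iterations a sparse plan requires.

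We answer this question for *symmetric methods*, which alternate entrywise operations with row and column aggregations and treat all indices alike. The answer is expressed through the plan itself: *the number of iterations times the effective number of entries per row is of order $N$*. At moderate accuracy, two further regimes appear, with errors $K^{-1}$ and $K^{-(3-q)}$. The restriction to a class of methods is necessary, because dynamic graph data structures solve convex flow problems in almost-linear sequential time [13].

Several ingredients have earlier sources. Our stability estimate bounds a flow through a sequence of cuts, as Even and Tarjan [14] and Karger and Levine [15] did for unit capacities. Stability of regularized plans in Wasserstein metrics is studied in [16,17]. Our inner loop combines Sherman's regularizer [10] with the extrapolation of Chambolle and Pock [18]; a single-loop area-convex method was given earlier in [19]. The outer loop is related to cost scaling [20] and to restarts under error bounds [21]. The lower bound combines Nesterov's chain [22] with the symmetry argument for anonymous networks [23].

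Our contributions are: (i) an estimate of the distance to the optimal plan by the marginal error, whose constant is set by the sparsity of that plan; (ii) an algorithm whose iteration count equals any such constant, up to logarithmic factors; and (iii) a matching lower bound. Section 2 fixes the setting, and Section 3 proves the stability estimate. Section 4 presents the algorithm and the complexity theorems. Section 5 constructs the hard instances.

## 2. Background

### 2.1. Preliminaries

For $q\in[0,1)$, let
$$\log_q(x):=\frac{x^{1-q}-1}{1-q},\qquad \exp_q(x):=[1+(1-q)x]_+^{1/(1-q)},$$
and let $\log_1:=\log$ and $\exp_1:=\exp$. The function $\exp_q$ is convex and nondecreasing, and its derivative is $\exp_q^{\,q}$ wherever it is positive. For $x,s\in\mathbb R$ and $\pi>0$,
$$1+x\le\exp_q(x)\le e^x,\qquad \exp_q(\log_q\pi+s)=\pi\exp_q(s/\pi^{1-q}).\tag{1}$$
Matrix norms are entrywise. Products, quotients, and squares of vectors are coordinatewise. We write $\operatorname{osc}(x):=\max_i x_i-\min_i x_i$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

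### 2.2. Deformed $q$-Optimal Transport and Its Dual

Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors, and let $N:=\max\{n,m\}\ge2$. After shifting and rescaling, we assume $D\in[0,1]^{n\times m}$. A *line* is a row or a column. We write $A\Pi:=(\Pi\mathbf 1,\Pi^\top\mathbf 1)$ for the vector of line sums, and $c:=(a,b)$. Given $\lambda>0$, the $q$-DOT problem [3] is
$$\min_{\Pi\ge0,\ A\Pi=c}\ \mathcal L_0(\Pi):=\langle D,\Pi\rangle+\sum_{i,j}\Omega(\Pi_{ij}),\qquad \Omega(\pi):=\frac{\lambda}{2-q}(\pi\log_q\pi-\pi).\tag{2}$$
Here $\Omega'(\pi)=\lambda\log_q\pi$ and $\Omega''(\pi)=\lambda\pi^{-q}$. For dual variables $z=(\alpha,\beta)$, put $\mathcal L_z(\Pi):=\mathcal L_0(\Pi)+\langle z,A\Pi\rangle$. Its unique minimizer over $\Pi\ge0$ is
$$\Pi(z)_{ij}=\exp_q\Big(-\frac{D_{ij}+\alpha_i+\beta_j}{\lambda}\Big).$$

By the Karush–Kuhn–Tucker conditions, the solution of (2) is $\Pi^*=\Pi(z^*)$ for some $z^*$. The same holds when $c$ is replaced by the line sums of any nonnegative matrix (any positive matrix if $q=1$).

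The task is to find $z$ whose *marginal error*
$$\operatorname{err}(z):=\|A\Pi(z)-c\|_1$$
is at most $\varepsilon\in(0,1]$. This error is the $\ell_1$ norm of the dual gradient. The plan $\Pi(z)$ is exactly optimal for its own marginals, so no rounding or averaging disturbs its zeros. We use the parameters
$$\Lambda:=\frac{N^{2(1-q)}}{\lambda},\qquad R:=1+\lambda\operatorname{osc}(\log_q a),\qquad L:=\log\frac{N(1+R/\lambda)}{\varepsilon}.$$
The symbol $\widetilde O$ hides powers of $L$. We call an instance *uniform* if $n=m=N$ and $a_i=b_j=1/N$. In that case $R=1$, and $1/\Lambda$ is the weight of the regularizer when it is written for the density $N^2\Pi$.

### 2.3. Sinkhorn Sweeps

A *sweep* first resets every $\alpha_i$ so that row $i$ sums to $a_i$, and then resets every $\beta_j$ so that column $j$ sums to $b_j$. This is one step of the Sinkhorn algorithm for a general regularizer [24].

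**Lemma 1.** *Let $z'$ be obtained from $z$ by a sweep. Then $\Pi(z')$ has total mass one, and*
$$\operatorname{err}(z')\le\min\{2,\operatorname{err}(z)\},\qquad \|\Pi(z')-\Pi(z)\|_1\le2\operatorname{err}(z),$$
$$\langle z^*-z',\,A\Pi(z')-c\rangle\le R\operatorname{err}(z').\tag{3}$$
*Moreover, $\operatorname{osc}(\alpha^*)\le R$.*

**Proof.** When a row is fitted, all its entries move in the same direction. Fitting the rows therefore moves the plan, in $\ell_1$, by exactly the row error, and it raises the column error by at most that amount. The same is true with rows and columns exchanged. After the sweep the columns are exact, so the mass is one and the error is at most $2$.

Next, suppose that the rows of $\Pi=\Pi(\alpha,\beta)$ are exact and that $\alpha_i-\alpha_{i'}=1+\lambda s$ with $s>0$. Since $D_{i'j}\le D_{ij}+1$ and $\Pi_{ij}\le a_i$, Equation (1) gives
$$\Pi_{i'j}\ge\Pi_{ij}\exp_q(s/a_i^{1-q}).$$
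Summing over $j$ yields $a_{i'}\ge\exp_q(\log_qa_i+s)$. Hence $\operatorname{osc}(\alpha)\le R$. This applies to both $\alpha^*$ and $\alpha'$.

The column part of $A\Pi(z')-c$ vanishes, and its row part sums to zero. The left side of (3) is therefore at most $\frac12\operatorname{osc}(\alpha^*-\alpha')\operatorname{err}(z')\le R\operatorname{err}(z')$. $\square$

## 3. Sparsity and Stability of Transport Plans

### 3.1. Spread of a Plan

**Definition 1** (Spread). *The spread of the optimal plan is the largest real number $k$ such that $\Pi^*_{ij}\le\min\{a_i,b_j\}/k$ for all $i,j$.*

We always have $1\le k\le N$, and every line of $\Pi^*$ has at least $k$ nonzero entries. If every line has $w$ nonzero entries of comparable size, then $k$ is of order $w$.

**Lemma 2.** *For a uniform instance, $N/k\le\exp_q(2\Lambda)$.*

**Proof.** Within one column, the arguments of $\exp_q$ differ by at most $2/\lambda$, by Lemma 1. The smallest entry of the column is at most $N^{-2}$. By (1), the largest is at most $N^{-2}\exp_q(2\Lambda)$. $\square$

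### 3.2. Distance to the Optimal Plan

Given $z$ and $z'$, assign the *height* $h_i:=\alpha'_i-\alpha_i$ to row $i$ and $h_j:=\beta_j-\beta'_j$ to column $j$. The arguments of $\exp_q$ in $\Pi(z)_{ij}$ and $\Pi(z')_{ij}$ differ by $(h_i-h_j)/\lambda$. Sort all $n+m$ lines by height, breaking ties arbitrarily.

**Lemma 3.** *Let $f:=\Pi(z)-\Pi(z')$, and cut the sorted list of lines at $\nu$ places. The entries whose row and column lie in different parts satisfy $\sum|f_{ij}|\le\frac\nu2\|Af\|_1$.*

**Proof.** It suffices to treat one cut. Let $U$ be its upper part. We have $f_{ij}\ge0$ if $h_i\ge h_j$, and $f_{ij}\le0$ if $h_i\le h_j$. Consequently,
$$\sum_{\text{crossing}}|f_{ij}|=\sum_{\text{rows }i\in U}(Af)_i-\sum_{\text{columns }j\in U}(Af)_j=\sum_{\text{columns }j\notin U}(Af)_j-\sum_{\text{rows }i\notin U}(Af)_i .$$
Averaging the last two expressions proves the claim. $\square$

**Theorem 1.** *Let $q\in[0,1]$ and $\phi>0$. Every $z$ with $\operatorname{err}(z)\le\phi$ satisfies*
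$$\|\Pi(z)-\Pi^*\|_1\le\min\Big\{78\,\frac Nk\,\phi,\quad 2+\frac\phi2,\quad 2\phi+3\phi\Big(\frac{R\Lambda}{\phi}\Big)^{\frac1{3-q}}\Big\}.$$

The first bound depends on $D$, $\lambda$, and $q$ only through $k$. It holds even when the support of $\Pi^*$ is disconnected or the dual Hessian is arbitrarily ill conditioned.

**Proof.** The second bound holds because $\Pi(z)$ has mass at most $1+\phi/2$.

*First bound.* Take $z'=z^*$, so that $f=\Pi(z)-\Pi^*$ and $\|Af\|_1\le\phi$. Divide the sorted lines into consecutive groups of size $\lceil k/2\rceil$, the last possibly smaller. There are at most $4N/k+1$ groups. If the heights in a group range from $h^-$ to $h^+$, split it into two halves at the height $(h^-+h^+)/2$. In total this uses at most $8N/k+1\le9N/k$ cuts. Let $X$ be the sum of $|f|$ over entries that join different halves, of the same group or of different groups. By Lemma 3,
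$$X\le\frac92\,\frac Nk\,\phi.\tag{4}$$

For a line $u$, put $s_u:=\min\{h_u-h^-,\,h^+-h_u\}/\lambda$, where $h^\pm$ refer to its group. If $u$ and $v$ lie in the same half, then
$$|h_u-h_v|/\lambda=|s_u-s_v|\le\max\{s_u,s_v\}.$$
Charge each entry inside a half to one of its two lines for which $s_u$ is largest. Let $Y_u$ be the sum of $|f|$ over the entries charged to $u$. Let $X_u$ be the sum of $|f|$ over the entries that join $u$ to a line outside its group. We claim that
$$Y_u\le8X_u+|(Af)_u|.\tag{5}$$

Put $\bar\pi:=c_u/k$ and $\theta:=s_u/\bar\pi^{1-q}$. All entries of $\Pi^*$ in line $u$ are at most $\bar\pi$, and fewer than $k/2$ of them stay inside the group. The entries that leave the group thus have $\Pi^*$-mass at least $c_u/2$.

Consider such an entry, with optimal value $\pi>0$. Its argument changes by at least $s_u$ in absolute value, and $s_u/\pi^{1-q}\ge\theta$. By (1), it contributes at least
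$$\pi\min\{\exp_q(\theta)-1,\ 1-\exp_q(-\theta)\}\ge\pi(1-e^{-\theta})\ge\tfrac\pi2\min\{\theta,1\}$$
to $X_u$. Hence $X_u\ge\frac14c_u\min\{\theta,1\}$.

Suppose that $\theta\le1$. The argument of an entry charged to $u$ starts at or below $\log_q\bar\pi$ and changes by at most $s_u$. By convexity of $\exp_q$, the entry changes by at most $\bar\pi(\exp_q(\theta)-1)\le2\bar\pi\theta$. There are fewer than $k/2$ such entries, so $Y_u\le c_u\theta\le4X_u$.

If $\theta>1$, we bound $Y_u$ by the combined mass of line $u$ in the two plans. This gives $Y_u\le2c_u+|(Af)_u|\le8X_u+|(Af)_u|$, and (5) is proved.

Since $\sum_uX_u\le2X$, Equations (4) and (5) give $\|f\|_1\le17X+\phi\le78(N/k)\phi$.

*Third bound.* Replace $z$ by its sweep. By Lemma 1, this moves the plan by at most $2\phi$ and keeps $\operatorname{err}(z)\le\phi$. Define $f$ and the heights as above for the new $z$. Let $w_{ij}:=\max\{\Pi(z)_{ij},\Pi^*_{ij}\}$, so that $\sum w_{ij}\le2$. We have $|f_{ij}|\le w_{ij}^q|h_i-h_j|/\lambda$. Omitting entries with $w_{ij}=0$ and using (3), we obtain
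$$\sum_{i,j}\frac{f_{ij}^2}{w_{ij}^q}\le\frac1\lambda\sum_{i,j}f_{ij}(h_i-h_j)=\frac1\lambda\langle z^*-z,Af\rangle\le\frac{R\phi}\lambda .$$

Let $\nu:=(R\Lambda/\phi)^{1/(3-q)}$, and divide the sorted lines into groups of size $\lceil N/\nu\rceil$. This uses at most $2\nu$ cuts, so entries between groups contribute at most $\nu\phi$ to $\|f\|_1$. The set $E$ of entries inside groups has at most $N^2/\nu$ elements. By the Cauchy–Schwarz and Hölder inequalities,
$$\Big(\sum_E|f_{ij}|\Big)^2\le\frac{R\phi}\lambda\sum_Ew_{ij}^q\le\frac{R\phi}{\lambda}\,2^q\Big(\frac{N^2}\nu\Big)^{1-q}=2^q\nu^2\phi^2 .$$
Thus $\|f\|_1\le(1+\sqrt2)\nu\phi$. $\square$

## 4. Optimization and Convergence Analysis

### 4.1. Optimization Algorithm

Theorem 1 confines the optimal plan to a small $\ell_1$ ball around the current plan. Our algorithm searches inside this ball, and its step size on a line is set by the amount of *correction* passing through that line.

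Fix a plan $\Pi_0\ge0$ and a radius $M>0$, and let
$$\mathcal B:=\{\Pi\ge0:\|\Pi-\Pi_0\|_1\le M\}.$$
Let $\Delta$ be the simplex of pairs $p=(p^+,p^-)$ of nonnegative $n\times m$ matrices with total mass one. The nonnegative matrices of the form $P(p):=\Pi_0+M(p^+-p^-)$ are exactly the elements of $\mathcal B$. Given a center $z$, target marginals $c'$, and a dual radius $\rho>0$, define
$$\psi(p):=\frac{\mathcal L_z(P(p))}{\rho M},\qquad r(p):=\frac{AP(p)-c'}M,\qquad d(p):=A(p^++p^-),$$
where $\psi(p):=+\infty$ unless $P(p)\ge0$. We abbreviate $r_t:=r(p_t)$ and $d_t:=d(p_t)$.

> **Algorithm 1:** $\mathrm{Inner}(\Pi_0,M,z,c',\rho,T)$
>
> 1. Let $p_0=p_1$ be the uniform point of $\Delta$, and let $x_0:=0\in\mathbb R^{n+m}$.
> 2. For $t=1,\dots,T$, set
> $$x_t:=\operatorname{clip}_{[-1,1]}\Big(\frac{2d_{t-1}x_{t-1}+2r_t-r_{t-1}}{2d_t}\Big),$$
> $$p_{t+1}:=\operatorname*{arg\,min}_{p\in\Delta}\ \psi(p)+\langle x_t,r(p)\rangle+\langle x_t^2-x_{t-1}^2,d(p)\rangle+86\,\mathrm{KL}(p\|p_t).$$
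> 3. Return $z^+:=z+\frac\rho T\sum_{t=1}^Tx_t$ and $P^+:=\frac1T\sum_{t=1}^TP(p_{t+1})$.

Each $p_t$ is positive, because $\psi$ is finite at the uniform point and $x\log x$ has slope $-\infty$ at zero. The division by $d_t$ is therefore well defined.

The averaged plan $P^+$ need not be of the form $\Pi(z)$. To recover that form, the outer loop repeatedly halves $\rho$ and accepts the marginals of the last output as the next target. The marginals drift by a small amount each time, while the complementarity gap decreases geometrically.

> **Algorithm 2:** Restarted method for $q$-DOT, with parameter $\sigma\ge1$
>
> 1. Set $J:=\lceil\log_2(2+640\sigma N^2R/(\lambda\varepsilon))\rceil$, $T:=\lceil2400\,\sigma J\log(2N^2)\rceil$, and $\rho_j:=12JR\,2^{-j}$. Start from $z:=0$ and $\phi:=2$.
> 2. While $\phi>\varepsilon$:
>    - Let $z^{(0)}$ be the sweep of $z$. Put $\Pi_0:=\Pi(z^{(0)})$, $M:=2\sigma\phi$, and $c^{(0)}:=c$.
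>    - For $j=1,\dots,J$, let $(z^{(j)},P^{(j)}):=\mathrm{Inner}(\Pi_0,M,z^{(j-1)},c^{(j-1)},\rho_j,T)$ and $c^{(j)}:=AP^{(j)}$.
>    - Set $z:=z^{(J)}$ and $\phi:=\phi/2$.
> 3. Return $z$.

**Remark 1.** The update of $p$ is entrywise, apart from one normalizing constant $\kappa$. Let $\tilde p$ be the multiplicative update of $p_t$ by the two linear terms. Then $p^\pm_{t+1,ij}=\kappa\tilde p^\pm_{ij}e^{\mp s}$, where $s$ solves the monotone scalar equation
$$\Pi_{0,ij}+M\kappa\big(\tilde p^+_{ij}e^{-s}-\tilde p^-_{ij}e^{s}\big)=\exp_q\big((86\rho s-D_{ij}-\alpha_i-\beta_j)/\lambda\big).$$
We treat these equations, the normalization, and the equations of a sweep as solved exactly. Our results count iterations rather than bit operations, and the constants have not been tuned for practice.

### 4.2. Convergence Analysis

**Definition 2** (Symmetric method). *A symmetric method stores a state for every line, initially $a_i$ or $b_j$. In one iteration, the new state of row $i$ is a function of its old state and of the multiset of pairs $(D_{ij},\text{old state of column }j)$. The same function is used for all rows, and columns are updated likewise. At the end, $\alpha_i$ is obtained by applying a common function to the state of row $i$, and similarly for $\beta_j$. The states are unrestricted, and the functions may depend on the iteration and on the entire instance.*

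States can record their history. A symmetric method can therefore maintain matrices whose $(i,j)$ entry depends on $D_{ij}$ and on the histories of row $i$ and column $j$. Because the functions may depend on the instance, global scalars such as step sizes, inner products, and normalizing constants are free.

The class thus contains Algorithm 2 and the Sinkhorn algorithm. It also contains every method that starts at $z=0$ and stays in the span of the dual gradients at its previous iterates. This covers accelerated gradient descent, conjugate gradients, and BFGS and L-BFGS with a scalar initial matrix and any line search.

**Theorem 2** (Upper bound). *Let $q\in[0,1]$, and suppose that $\sigma\ge1$ satisfies*
$$\|\Pi(z)-\Pi^*\|_1\le\sigma\max\{\operatorname{err}(z),\varepsilon\}\quad\text{for all }z.\tag{6}$$
*Then Algorithm 2 returns $z$ with $\operatorname{err}(z)\le\varepsilon$. On every instance, running it with $\sigma=1,2,4,\dots$ until it succeeds takes*
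$$O\Big(L^4\min\Big\{\frac Nk,\ \frac1\varepsilon,\ 1+\Big(\frac{R\Lambda}\varepsilon\Big)^{\frac1{3-q}}\Big\}\Big)\tag{7}$$
*iterations in total, with an absolute implied constant.*

**Theorem 3** (Lower bound). *Let $G$ be an integer such that*
$$2\le G\le\min\Big\{\frac N2,\ \frac1{24\varepsilon},\ \Big(\frac{\Lambda}{192\varepsilon}\Big)^{\frac1{3-q}}\Big\}.$$
*If $q<1$, assume that $(3G)^{1-q}\le(1-q)\Lambda/2$. If $q=1$, assume that $\Lambda\ge4\log(1/\varepsilon)$. Then there is a uniform instance on which every symmetric method needs at least $G-1$ iterations to reach $\operatorname{err}(z)\le\varepsilon$.*

*For $q<1$, this instance satisfies $G-1\ge N/(6k)$. If moreover $G$ divides $N$, every line of its optimal plan has exactly $2N/G$ nonzero entries.*

For $q<1$, the term $N/k$ in (7) is therefore attained at every order of sparsity. The two theorems also determine the worst case over all cost matrices.

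**Corollary 1.** *Fix $q\in[0,1)$. There are constants $c_q,C_q>0$ such that the following holds for all $N\ge2$, $\lambda>0$, and $\varepsilon\in(0,1]$. Let*
$$K_*:=\min\big\{N,\ \varepsilon^{-1},\ (\Lambda/\varepsilon)^{1/(3-q)},\ \Lambda^{1/(1-q)}\big\}.$$
*The method of Theorem 2 solves every uniform instance in at most $C_q(1+K_*)L^4$ iterations. On some uniform instance, every symmetric method needs at least $c_qK_*-2$ iterations.*

**Table 1.** Optimal worst-case iteration counts on uniform instances, up to logarithmic factors. The last column follows from Lemma 2 and Theorems 2 and 3.

| Regime | Fixed $q<1$ | $q=0$ | $q=1/2$ | $q=1$ |
|---|---|---|---|---|
| $\lambda$ fixed, $\varepsilon=N^{-1}$ | $N^{(3-2q)/(3-q)}$ | $N$ | $N^{4/5}$ | $1$ |
| $\lambda$ fixed, $\varepsilon=N^{-2}$ | $N$ | $N$ | $N$ | $1$ |
| $\Lambda=\varepsilon^{-1}\le N$ | $\varepsilon^{-2/(3-q)}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/5}$ | $\varepsilon^{-1}$ |

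The first row of Table 1 proves the trade-off proposed in [3]: at fixed $\lambda$, a smaller $q$ is polynomially slower, even for the best symmetric method. The last row shows that the order can reverse when the regularizer is normalized relative to the product of the marginals. The effect of $q$ thus depends on the normalization, whereas the bound $N/k$ does not.

**Remark 2.** The second row shows that the count of $O(\log(N/\varepsilon))$ BFGS iterations behind Table 2 of [3] cannot hold for the marginal error when $q<1$. The theorem in [3] bounds the gradient of a penalized dual, and the contraction factor in its proof is $1-e^{-\Theta(N)}$.

### 4.3. Proofs

The proof of Theorem 2 uses the following guarantee for the inner loop, which is proved in Appendix A. Theorem 3 is proved in Section 5.

**Lemma 4.** *The output of Algorithm 1 satisfies $P^+\in\mathcal B$ and $\|z^+-z\|_\infty\le\rho$. For every $\Pi\in\mathcal B$,*
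$$\mathcal L_z(P^+)+\rho\|AP^+-c'\|_1\le\mathcal L_z(\Pi)+\langle z^+-z,A\Pi-c'\rangle+\frac{100\rho M\log(2N^2)}T.\tag{8}$$

**Proof of Theorem 2.** Consider one pass through the while loop, and assume that $\operatorname{err}(z^{(0)})\le\phi$. We show that $\operatorname{err}(z^{(J)})\le\phi/2$. By Lemma 1, the assumption holds in the first pass and is then inherited by the next one.

Put $\delta:=\phi/(12J)$. By the choice of $T$, the last term of (8) is at most $\rho\delta$. By (6), $\|\Pi_0-\Pi^*\|_1\le\sigma\phi$, so $\Pi^*\in\mathcal B$. For the analysis only, let $P^{(0)}:=\Pi^*$. Then $c^{(0)}=AP^{(0)}$.

*The gap decreases geometrically.* We claim that
$$\mathcal L_{z^{(j)}}(P^{(j)})\le\min_{\mathcal B}\mathcal L_{z^{(j)}}+\rho_j\delta\qquad(0\le j\le J).\tag{9}$$
For $j=0$, the minimum is attained at $\Pi_0$. Since $\mathcal L_{z^*}(\Pi^*)\le\mathcal L_{z^*}(\Pi_0)$, Equation (3) gives
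$$\mathcal L_{z^{(0)}}(\Pi^*)-\mathcal L_{z^{(0)}}(\Pi_0)\le\langle z^{(0)}-z^*,c-A\Pi_0\rangle\le R\phi=\rho_0\delta .$$
For $j\ge1$, the claim follows by inserting $\rho\|AP^+-c'\|_1\ge\langle z^+-z,AP^+-c'\rangle$ into (8).

*The marginals drift little.* Apply (8) to the $j$th call with $\Pi=P^{(j-1)}$. The inner product vanishes, and (9) for $j-1$ gives
$$\rho_j\|c^{(j)}-c^{(j-1)}\|_1\le\rho_{j-1}\delta+\rho_j\delta=3\rho_j\delta .$$
Hence $\|c^{(J)}-c\|_1\le3J\delta=\phi/4$.

*The constrained minimizer is nearly feasible.* Let $\hat\Pi$ be the unique minimizer of $\mathcal L_{z^{(J)}}$ over $\mathcal B$. Entries of plans in $\mathcal B$ are at most $1+M\le5\sigma$, so this function is $\lambda/(5\sigma)$-strongly convex on $\mathcal B$. By (9) and the choice of $J$,
$$\|P^{(J)}-\hat\Pi\|_1^2\le N^2\|P^{(J)}-\hat\Pi\|_2^2\le\frac{10\sigma N^2}\lambda\,2^{-J}R\phi\le\frac{\varepsilon\phi}{64}\le\frac{\phi^2}{64}.$$
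Since $\|Af\|_1\le2\|f\|_1$ for every matrix $f$, we obtain $\|A\hat\Pi-c\|_1\le\phi/2$.

*The ball constraint is inactive.* Solve (2) with the marginals $A\hat\Pi$. By Section 2.2, the solution has the form $\Pi(\hat z)$. (For $q=1$, the plan $\hat\Pi$ is positive, because $\Pi_0>0$ and $\Omega'(0)=-\infty$.) We have $\operatorname{err}(\hat z)\le\phi/2$ and $\varepsilon<\phi$, so (6) yields
$$\|\Pi(\hat z)-\Pi_0\|_1\le\|\Pi(\hat z)-\Pi^*\|_1+\|\Pi^*-\Pi_0\|_1<2\sigma\phi=M.$$
Thus $\Pi(\hat z)\in\mathcal B$. It has the same marginals as $\hat\Pi$ and no larger value of $\mathcal L_0$. By uniqueness, $\Pi(\hat z)=\hat\Pi$.

It follows that $\|\hat\Pi-\Pi_0\|_1<M$. By convexity, $\hat\Pi$ minimizes $\mathcal L_{z^{(J)}}$ over all nonnegative matrices. Therefore $\hat\Pi=\Pi(z^{(J)})$ and $\operatorname{err}(z^{(J)})\le\phi/2$.

*Counting iterations.* A run has $\lceil\log_2(2/\varepsilon)\rceil$ passes, each with at most $J(T+1)+2$ iterations. Let $\ell\in[1,N]$ be the minimum in (7). Theorem 1, applied with $\phi=\max\{\operatorname{err}(z),\varepsilon\}$, shows that (6) holds for every $\sigma\ge78\ell$. Success can be tested in one iteration, so doubling stops with $\sigma\le156\ell$. For these values, $J=O(L)$ and $T=O(\sigma L^2)$. Summing over the runs proves (7). $\square$

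**Proof of Corollary 1.** For the upper bound, combine (7) with $R=1$ and
$$N/k\le\min\{N,(1+2\Lambda)^{1/(1-q)}\},$$
which follows from Lemma 2. For the lower bound, let $G:=\lfloor c_qK_*\rfloor$. If $G<2$, there is nothing to prove. Otherwise, the hypotheses of Theorem 3 hold once $c_q$ is small enough. $\square$

## 5. Worst-Case Instances

We now prove Theorem 3. The instance is a long cycle of dense blocks in which one link is more expensive than the others. This link changes the optimal plan all around the cycle, but its effect on the states travels only one block per iteration.

### 5.1. Construction

Let $w:=N/G$ if $G$ divides $N$, and $w:=\lfloor N/(2G)\rfloor$ otherwise. In both cases $w\ge N/(4G)$, and $N':=N-wG$ is either zero or at least $2w$.

Form disjoint blocks $V_0,\dots,V_{2G-1}$ of $w$ lines each. The even blocks consist of rows and the odd blocks of columns. *Link $s$* is the set of $w^2$ entries between $V_s$ and $V_{s+1}$, with indices modulo $2G$. The remaining $N'$ rows and $N'$ columns are called spare. Define
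$$\pi:=\frac1{2wN},\qquad\gamma:=\frac{3\varepsilon N}w,\qquad\xi^\pm:=\log_q\big((1\pm\gamma)\pi\big),\qquad\tau:=\lambda(\xi^+-\xi^-).$$
Then $\pi\le2G/N^2$ and $\gamma\le12\varepsilon G\le1/2$. Since $\log_q'(x)=x^{-q}$,
$$G\tau\le4G\lambda\gamma\pi^{1-q}\le\frac{96\,\varepsilon G^{3-q}}\Lambda\le\frac12 .$$
The costs are as follows:

- Links $0,\dots,2G-2$ and the entries between spare lines have cost $0$.
- Link $2G-1$ has cost $G\tau$.
- All other entries have cost $1$.

### 5.2. A Reference Solution

Define $z^\circ$ to be $s\tau$ on $V_{2s}$ and $-\lambda\xi^+-s\tau$ on $V_{2s+1}$, for $0\le s<G$. On spare rows let it be $0$, and on spare columns let it be $-\lambda\log_q(1/(NN'))$.

The plan $\Pi(z^\circ)$ then equals $(1+\gamma)\pi$ on even links, $(1-\gamma)\pi$ on odd links, and $1/(NN')\le\pi$ between spare lines. These entries alone give every line the sum $1/N$.

All row potentials are nonnegative, and all column potentials are at least $-\lambda\xi^+-1/2$. Also, $(1+\gamma)\pi\le3G/N^2$. By (1), every entry of cost $1$ is at most
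$$\exp_q\Big(\xi^+-\frac1{2\lambda}\Big)\le\frac{3G}{N^2}\exp_q\Big(-\frac{\Lambda}{2(3G)^{1-q}}\Big).$$

If $q<1$, the right side vanishes by hypothesis, and so $\Pi(z^\circ)=\Pi^*$. Its spread is $k=2w/(1+\gamma)\ge N/(3G)$, which gives $G-1\ge G/2\ge N/(6k)$. When $G$ divides $N$, every line has exactly $2w$ nonzero entries.

If $q=1$, then $\operatorname{err}(z^\circ)\le6Ge^{-\Lambda/2}\le\varepsilon$. Thus $\operatorname{err}(z^\circ)\le\varepsilon$ for every $q$.

### 5.3. Proof of the Lower Bound

Lines in the same block have identical costs, so they always have identical states. We claim that after $t$ iterations, all blocks $V_s$ with $t\le s\le2G-1-t$ and a given parity of $s$ share one state.

This is true for $t=0$. Assume it for $t$, and take a row in $V_s$ with $t+1\le s\le2G-2-t$. At cost $0$, it sees $2w$ copies of the common column state. At cost $1$, it sees the multiset of all column states with these $2w$ copies removed. Neither multiset depends on $s$, and neither does the row's own state. The same argument applies to columns, which proves the claim.

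Suppose that a symmetric method outputs $z$ after $K\le G-2$ iterations. Then $z$ takes the same value on $V_K$ and $V_{K+2}$. Links $K$ and $K+1$ both have cost $0$, so $\Pi(z)$ takes the same value on them. The plan $\Pi(z^\circ)$ takes the values $(1\pm\gamma)\pi$ there. On one of the two links, $f:=\Pi(z)-\Pi(z^\circ)$ therefore satisfies
$$\sum_{\text{link}}|f_{ij}|\ge w^2\pi\gamma=\frac{3\varepsilon}2 .$$
The heights are constant on each of the two blocks of this link. They differ between the two blocks, because $f\ne0$ on the link. A single cut thus separates these blocks, and Lemma 3 gives $\|Af\|_1\ge3\varepsilon$. Consequently,
$$\operatorname{err}(z)\ge3\varepsilon-\operatorname{err}(z^\circ)\ge2\varepsilon .$$
At least $G-1$ iterations are needed. $\square$

## Appendix A. Proof of Lemma 4

The statements $P^+\in\mathcal B$ and $\|z^+-z\|_\infty\le\rho$ follow from convexity. Fix $p\in\Delta$ with $P(p)=\Pi$, and fix $x\in[-1,1]^{n+m}$. Write $y_t:=x_t-x_{t-1}$.

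The optimality condition for $p_{t+1}$ and the three-point identity for $\mathrm{KL}$ give
$$\begin{aligned}\psi(p_{t+1})-\psi(p)+\langle x_t,r_{t+1}-r(p)\rangle\le{}&\langle x_t^2-x_{t-1}^2,\,d(p)-d_{t+1}\rangle\\&+86\big[\mathrm{KL}(p\|p_t)-\mathrm{KL}(p\|p_{t+1})-\mathrm{KL}(p_{t+1}\|p_t)\big].\end{aligned}\tag{A1}$$
Because $x_t$ is a coordinatewise projection onto $[-1,1]$,
$$\langle2r_t-r_{t-1},x-x_t\rangle\le2\langle d_tx_t-d_{t-1}x_{t-1},x-x_t\rangle .$$
Put $W_t:=\langle2d_tx_t+r_{t+1}-r_t,\,x-x_t\rangle$, and add $\langle r_{t+1}-2r_t+r_{t-1},x-x_t\rangle$ to both sides. Using $2x_{t-1}y_t=x_t^2-x_{t-1}^2-y_t^2$, we obtain
$$\langle r_{t+1},x-x_t\rangle\le W_t-W_{t-1}+\langle r_t-r_{t-1},y_t\rangle+\langle d_{t-1},\,x_t^2-x_{t-1}^2-y_t^2\rangle.\tag{A2}$$
The sum of (A1) and (A2) is
$$\psi(p_{t+1})+\langle x,r_{t+1}\rangle-\psi(p)-\langle x_t,r(p)\rangle\le\Phi_t-\Phi_{t-1}+E_t-86\,\mathrm{KL}(p_{t+1}\|p_t),\tag{A3}$$
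where
$$\Phi_t:=W_t+\langle x_t^2,d(p)\rangle-86\,\mathrm{KL}(p\|p_{t+1}),$$
$$E_t:=\langle r_t-r_{t-1},y_t\rangle+\langle d_{t-1}-d_{t+1},x_t^2-x_{t-1}^2\rangle-\langle d_{t-1},y_t^2\rangle .$$

We next bound $E_t$. Each of the $2nm$ coordinates $e$ of $p$ belongs to two lines. Fix such a line $u$, and let $y:=|y_{t,u}|\le2$. Since $|x_{t,u}^2-x_{t-1,u}^2|\le2y$, the pair $(e,u)$ contributes to $E_t$ at most
$$\big(|p_{t,e}-p_{t-1,e}|+2|p_{t+1,e}-p_{t-1,e}|\big)y-p_{t-1,e}\,y^2.\tag{A4}$$
Let $\eta:=|\sqrt{p_{t,e}}-\sqrt{p_{t-1,e}}|$ and $\eta':=|\sqrt{p_{t+1,e}}-\sqrt{p_{t,e}}|$. For $v,v'\ge0$, we have
$$|v'-v|\le2\sqrt v\,|\sqrt{v'}-\sqrt v|+(\sqrt{v'}-\sqrt v)^2.$$
Hence (A4) is at most
$$\begin{aligned}&2(3\eta+2\eta')\sqrt{p_{t-1,e}}\,y-p_{t-1,e}\,y^2+2\eta^2+4(\eta+\eta')^2\\&\qquad\le(3\eta+2\eta')^2+2\eta^2+4(\eta+\eta')^2\le25\eta^2+18\eta'^2 .\end{aligned}$$
With $H_t:=\|\sqrt{p_t}-\sqrt{p_{t-1}}\|_2^2$, this gives $E_t\le50H_t+36H_{t+1}$. We have $H_1=0$, and $H_{t+1}\le\mathrm{KL}(p_{t+1}\|p_t)$ by the standard comparison of the Hellinger distance with $\mathrm{KL}$. Therefore,
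$$\sum_{t=1}^TE_t\le86\sum_{t=1}^T\mathrm{KL}(p_{t+1}\|p_t).$$

It remains to bound the telescoping terms. We have $\Phi_0=-86\,\mathrm{KL}(p\|p_1)\ge-86\log(2N^2)$. Moreover, $\|d(\cdot)\|_1=2$, $\|r_{T+1}-r_T\|_1\le4$, and $x_{T,u}(x_u-x_{T,u})\le1/4$. These give $\Phi_T\le1+8+2=11$. Since $N\ge2$, we get $\Phi_T-\Phi_0\le100\log(2N^2)$.

Let $\bar p:=\frac1T\sum_{t=1}^Tp_{t+1}$ and $\bar x:=\frac1T\sum_{t=1}^Tx_t$. Averaging (A3) and using the convexity of $\psi$ yields
$$\psi(\bar p)+\langle x,r(\bar p)\rangle\le\psi(p)+\langle\bar x,r(p)\rangle+\frac{100\log(2N^2)}T.$$
Maximizing over $x$ and multiplying by $\rho M$ gives (8). $\square$
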